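# NEARLY CONCAVE EXTENSIONS OF MONOTONE SUBMODULAR FUNCTIONS: QUASI-POLYNOMIALLY MANY VALUES ARE NECESSARY AND SUFFICIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider extensions of functions $f:\{0,1\}^n\to R$ which, at each point of $[0,1]^n$, average at most $K$ values of $f$, the vertices and the weights being independent of $f$. We ask how large $K$ must be if the extension of every monotone submodular $f$, with $f(0)=0$, is to be within a constant factor of its concave envelope. In §2 we prove a conjecture of I. Singer and show that every triangulation loses a factor of order $n$. In §3 we show that $K\ge n^{c\log n/\log\log n}$ is necessary. In §4 we show that $K\le n^{C\log^2 n\log\log n}$ suffices for any fixed factor below $1-1/e$. In §5 we deduce that $\log K=(\log n)^{2+o(1)}$ at the points with equal coordinates whose sum lies between $\log n$ and a power of $\log n$, and we obtain lower bounds on the number of rounds of deterministic algorithms.

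## 1. INTRODUCTION

Let $C_n=\{0,1\}^n$, and let us identify each subset of $\{1,\dots,n\}$ with its incidence vector. We denote by $\mathcal F_n$ the class of all non-decreasing submodular functions $f:C_n\to R$ with $f(\emptyset)=0$. The smallest concave extension of $f$ to $[0,1]^n$, or its concave envelope, is

$$f^+(x)=\max\{\mathrm E f(S)\mid S \text{ a random set with } \mathrm P(i\in S)=x_i\ (i=1,\dots,n)\}.\tag{1.1}$$

By a theorem of Lovász [9], the *convex* envelope of a submodular function at $x$ is an average of $n+1$ of its values, with vertices and weights depending only on $x$. Singer [11] attached such a formula, the "tight extension", to every triangulation of the cube with vertices in $C_n$. He found that for $n=2$ a second triangulation gives the *concave* envelope of all submodular functions, and conjectured that for $n=3$ no triangulation does ([11], the last remark of §3, stated there for $-f$). This raises the question of how many values a concave counterpart of the formula of Lovász must use.

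With $2^n$ values there is an approximate counterpart. This is the multilinear extension $F(x)=\mathrm E f(R_x)$, where $R_x$ contains the elements $i$ independently, with probabilities $x_i$. It satisfies ([5], [2])

$$(1-1/e)f^+(x)\le F(x)\le f^+(x)\qquad(f\in\mathcal F_n).\tag{1.2}$$

Recently, Adamczyk, Ueltzen and Vondrák [1] have constructed distributions of polynomial support which approximate the uniform expectation of every non-negative submodular function; this concerns the centre of the cube. At points with small coordinates, the matroids of Balcan and Harvey [3] defeat families of sets with small overlaps. They do not apply to an arbitrary family, and we shall see that suitably overlapping families behave much better.

In the present paper we shall show that the answer is quasi-polynomial. Let $K_\alpha(n)$ be the least $K$ such that, at every $x$, some average of $K$ values with barycentre $x$ is at least $\alpha f^+(x)$ for all $f\in\mathcal F_n$. For fixed $0<\alpha<1-1/e$ and large $n$ we shall prove

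$$c\,\frac{\log^2 n}{\log\log n}\le \log K_\alpha(n)\le C\log^3 n\,\log\log n,\tag{1.3}$$

with $c,C>0$ depending only on $\alpha$. We know of no earlier superpolynomial lower bound or quasi-polynomial upper bound for $K_\alpha(n)$.

In §2 we shall prove the conjecture of [11] and show that no tight extension guarantees a fraction $4/n$ of $f^+$.

In §3 we shall construct, for an *arbitrary* small family of small sets, a submodular function which is small on the family and large on most other sets of the same size. The family may even be chosen in several rounds, after seeing values of the function. The construction is a finite imitation of Kolmogorov complexity, which is submodular up to a logarithmic error (see [7]). The error is removed by adding a concave function of the cardinality, a device used e.g. in [6].

In §4 we shall prove the upper bound by thresholding a Gaussian vector of small dimension. We owe this idea to [1] (see also [12]). What is added here is a relative error estimate valid for all $x$, with a dimension depending only logarithmically on $\sum x_i$.

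In §5 we shall combine these results. At points with equal coordinates and polylogarithmic sum, the two bounds on $\log K$ agree up to a power of $\log\log n$. We do not determine the exponent of $\log n$ in (1.3), which remains between 2 and 3. As an application, a deterministic algorithm with polynomially many queries needs at least $c\log n/\log\log n$ rounds to estimate $F(x)$ within a constant factor, at a point where one round of random sampling suffices.

We shall use the following notation. We write $\log$ for the logarithm to base 2, $\mathbf 1=(1,\dots,1)$, $f(i)=f(\{i\})$, and $T+i=T\cup\{i\}$, where it is understood that $i\notin T$. Submodularity is equivalent to the inequalities

$$f(T+i+j)+f(T)\le f(T+i)+f(T+j).$$

The vector $x_J$ agrees with $x$ on $J$ and vanishes elsewhere. For $f\in\mathcal F_n$, the function $F$ is non-decreasing and concave along non-negative directions, and $f$ is subadditive. Hence

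$$F(\beta x)\ge\beta F(x)\quad(0\le\beta\le1),\qquad F(x)\le F(x_J)+\sum_{i\notin J}x_if(i).\tag{1.4}$$

## 2. EXTENSION RULES AND TIGHT EXTENSIONS

**Definition 2.1.** a) A *$K$-rule* at $x\in[0,1]^n$ is a random set $S$ which takes at most $K$ values and satisfies $\mathrm P(i\in S)=x_i$ for all $i$.

b) The *ratio* of the rule is the largest $\alpha\le 1$ such that $\mathrm Ef(S)\ge\alpha f^+(x)$ for all $f\in\mathcal F_n$.

c) $K_\alpha(x)$ is the least $K$ for which there is a $K$-rule at $x$ of ratio at least $\alpha$, and $K_\alpha(n)=\max_xK_\alpha(x)$.

Choosing a rule at each $x$ gives an extension $x\mapsto \mathrm Ef(S)$ which is linear in $f$ and reproduces affine functions. We do not require continuity in $x$. The tight extension $\bar f^{\mathcal D}$ of [11] is given by the $(n+1)$-rules whose weights are the barycentric coordinates in a triangulation $\mathcal D$.

**Lemma 2.1.** *If a random set $S$ takes at most $K$ values and $\mathrm P(i\in S)\le x_i$ for all $i$, then there is a $(K+n)$-rule $S'$ at $x$ with $S'\supseteq S$.*

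*Proof.* Treat the elements $i$ in turn. Add $i$ to the values not containing it, one after another, until $\mathrm P(i\in S)$ reaches $x_i$. Only the last of these values may have to be split in two. ∎

**Theorem 2.1.** *Let $\mathcal D$ be a triangulation of $[0,1]^n$ with vertices in $C_n$.*

a) *If $n\ge3$, there is $f\in\mathcal F_n$ for which $\bar f^{\mathcal D}$ is not concave.*

b) *There are $f\in\mathcal F_n$ and $x$ with $\bar f^{\mathcal D}(x)<\frac4n f^+(x)$.*

*Proof.* a) The barycentric representation of $z=(\frac12,\frac12,\frac12,0,\dots,0)$ in $\mathcal D$ uses only subsets of $\{1,2,3\}$. The three pairs $\{\{i\},\{1,2,3\}\setminus\{i\}\}$ are disjoint, so we can choose one which does not contain all the vertices used.

Give the subsets of $\{1,2,3\}$ of cardinalities $0,1,2,3$ the values $0,10,16,18$, and add 1 on the two sets of the chosen pair. Let $f(S)$ be the value of $S\cap\{1,2,3\}$. Then $f\in\mathcal F_n$. On the subsets of $\{1,2,3\}$ we have $f(S)\le5+6|S|$, with equality exactly on the chosen pair. Hence $\bar f^{\mathcal D}(z)<14=f^+(z)$, so $\bar f^{\mathcal D}$ is not concave.

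b) Draw two vertices independently from the barycentric representation of $\frac12\mathbf 1$. Their expected Hamming distance is $n/2$, and they coincide with positive probability. Thus $\mathcal D$ has an edge with ends $S,T$ such that $s=|S\setminus T|>n/4$.

Let $x=\frac1sS+(1-\frac1s)T$. Let $f$ be 1 on the sets meeting $S\setminus T$, and 0 on the others. Then $\bar f^{\mathcal D}(x)=1/s$. Lemma 2.1, applied to a uniformly chosen singleton of $S\setminus T$, gives $f^+(x)=1$. ∎

By [11], theorem 3.2, part a) applied to $-f$ proves the conjecture mentioned in §1.

When $\sum x_i$ is small, the usual analysis of the greedy algorithm yields a good rule.

**Proposition 2.1.** *If $s=\lceil\sum x_i\rceil\ge1$, then $K_{1-1/e}(x)\le(n+1)^s+n$.*

*Proof.* Make $s$ independent draws, each giving $i$ with probability $x_i/s$, and nothing with the remaining probability. Let $S_j$ be the set obtained after $j$ draws. For every $T$, monotonicity and submodularity give

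$$f^+(x)\le f(T)+\sum_{i\notin T}x_i\{f(T+i)-f(T)\}.$$

Hence $f^+(x)-\mathrm Ef(S_{j+1})\le(1-1/s)\{f^+(x)-\mathrm Ef(S_j)\}$, and so $\mathrm Ef(S_s)\ge(1-1/e)f^+(x)$. Since $\mathrm P(i\in S_s)\le x_i$, lemma 2.1 applies. ∎

**Remark 2.1.** No fixed ratio greater than $1-1/e$ is possible for all $n$ and $x$, whatever $K$ is. Indeed, let $x=\frac1k\mathbf 1$, and let $G$ consist of $k$ independent uniform elements. By Jensen's inequality, any rule at $x$ meets $G$ with probability at most $1-(1-1/k)^k$. As $n\to\infty$, the probability that $|G|=k$ tends to 1, and in that case the indicator of "$S$ meets $G$" has $f^+(x)=1$.

## 3. SUBMODULAR FUNCTIONS WHICH ARE SMALL ON PRESCRIBED SETS

**Definition 3.1.** A *$(t,K)$-strategy* is a deterministic procedure which, in each of $t$ rounds, asks for the values of an unknown $f\in\mathcal F_n$ on at most $K$ sets. The sets of a round may depend arbitrarily on the answers of the preceding rounds.

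Fix $E\subseteq\{1,\dots,n\}$ and an integer $B\ge4$, and put

$$\ell=\lceil\log(4B^2)\rceil,\quad\lambda=3\ell,\quad M=\lceil\sqrt{2B/\lambda}\,\rceil,\quad\mathcal X=\{S\subseteq E\mid |S|\le M\}.\tag{3.1}$$

Thus $1\le M\le B$.

**Definition 3.2.** A function $g:\mathcal X\to\{0,\dots,B\}$ is *admissible* if, whenever the sets involved belong to $\mathcal X$,

$$g(T)\le g(T+i)+\lambda,\tag{3.2}$$

$$g(T+i+j)+g(T)\le g(T+i)+g(T+j)+\lambda.\tag{3.3}$$

Let $q(s)=\lambda\sum_{j=0}^{s-1}(M-j)$. For $S\subseteq E$ define

$$f_g(S)=\begin{cases}0&\text{if }S=\emptyset,\\ \min\{g(S)+q(|S|),\,B\}&\text{if }1\le|S|\le M,\\ B&\text{if }|S|>M,\end{cases}\tag{3.4}$$

and for arbitrary $S$ put $f_g(S)=f_g(S\cap E)$.

**Lemma 3.1.** *Let $g$ be admissible. Then*

a) *$\min(g,b)$ is admissible for every integer $b\ge0$;*

b) *$f_g\in\mathcal F_n$.*

*Proof.* a) Let $g'=\min(g,b)$. Clearly $g'$ satisfies (3.2). If $g(T+i)\le b$ and $g(T+j)\le b$, then (3.3) for $g'$ follows from (3.3) for $g$. If, say, $g(T+i)>b$, add the inequalities $g'(T+i+j)\le b=g'(T+i)$ and $g'(T)\le g'(T+j)+\lambda$.

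b) On $\{0,\dots,M\}$ the first differences of $q$ are at least $\lambda$, and its second differences equal $-\lambda$. So $g(S)+q(|S|)$ satisfies (3.2) and (3.3) with 0 in place of $\lambda$. By the argument in a), so does its minimum with $B$.

Since $q(M)\ge\lambda M^2/2\ge B$, we have $f_g=B$ on all subsets of $E$ of cardinality at least $M$. Hence the two inequalities also hold when they involve larger sets. Finally, lowering the value at $\emptyset$ to 0 preserves both inequalities. ∎

The main step is the following lemma.

**Lemma 3.2.** *Let a $(t,K)$-strategy be given, and let $\kappa=\lceil\log K\rceil+3$. There is an admissible $g$ such that*

$$|\{S\in\mathcal X\mid g(S)\le c\}|\le2^c\qquad(c=0,\dots,B-1),\tag{3.5}$$

*and such that, when the strategy is run on $f_g$, every queried set $Q$ with $Q\cap E\in\mathcal X$ satisfies $g(Q\cap E)\le t\kappa$.*

*Proof.* For admissible $g$, let $\mathcal Q_s(g)$ be the family of those sets $Q\cap E\in\mathcal X$ for which $Q$ is queried in round $s$ on $f_g$. By (3.4), if an admissible $g'$ agrees with $g$ on $\mathcal Q_1(g)\cup\dots\cup\mathcal Q_{s-1}(g)$, then $\mathcal Q_s(g')=\mathcal Q_s(g)$.

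Start with $g\equiv B$. At each step lower one value of $g$, by the first applicable operation in the following list.

(I) Suppose that $|T|<M$, that $0\le a<B$ and $u\ge0$ are integers, that at least $2^u$ elements $i$ satisfy $g(T+i)\le a$, and that $g(T)>a-u+\ell$. Set $g(T)=a-u+\ell$.

(II) Suppose that (3.3) fails for $T,i,j$. Set $g(T+i+j)=g(T+i)+g(T+j)-g(T)+\lambda$.

(III) Suppose that, for some $s\le t$, a set $S\in\mathcal Q_s(g)$ has $g(S)>s\kappa$. For the least such $s$ and one such $S$, set $g(S)=s\kappa$.

If (I) is not applicable, then $g(T)\le g(T+i)+\ell$ for all $T+i\in\mathcal X$; this follows by taking $u=0$, and is trivial when $g(T+i)=B$. Consequently the new value in (II) is at least $g(T+i)$ and $g(T+j)$, so both of these are less than $B$. Also, $g$ is admissible whenever (III) is considered. As long as (3.5) holds, we have $u\le a$ in (I), so all values remain non-negative.

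We claim that (3.5) holds after every step. It holds initially. Consider a step, and let $\mathcal X_a$ be the family of sets with $g\le a$ just before it. By induction, $|\mathcal X_a|\le2^a$ for $a<B$. Since values only decrease, $\mathcal X_a$ contains every set which had value at most $a$ at an earlier time. Fix $c<B$, and let us count the sets which have received a value at most $c$, up to and including the present step.

*Sets lowered by* (I). For some $a<B$, such a set $T$ has at least $2^u\ge2^{a+\ell-c}$ one-element extensions in $\mathcal X_a$. Each member of $\mathcal X_a$ is a one-element extension of at most $M$ sets. Summing over $a$, the number of these sets $T$ is at most

$$BM2^{c-\ell}\le2^c/4.\tag{3.6}$$

*Sets lowered by* (II). At the time of the operation let $a=g(T+i)$, $b=g(T+j)$ and $\gamma=g(T)$. Thus $a,b<B$ and $a+b-\gamma+\lambda\le c$.

List the elements $j'$ in the order in which $g(T+j')$ became at most $b$. This list depends on $T$ and $b$, and grows only at its end. At the time of the operation it contains $j$. Let $N$ be its length at that time, and let $u=\lfloor\log N\rfloor$. Since (I) was not applicable, $\gamma\le b-u+\ell$, whence

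$$N<2^{b-\gamma+\ell+1}\le2^{c-a-\lambda+\ell+1}.$$

The set $T+i+j$ is determined by $a$, $b$, the member $T+i$ of $\mathcal X_a$, its element $i$, and the position of $j$ in the list. So the number of these sets is at most

$$\sum_{a,b<B}2^aM2^{c-a-\lambda+\ell+1}=2B^2M2^{c-2\ell}\le2^c/4.\tag{3.7}$$

*Sets lowered by* (III). Fix $s$ with $s\kappa\le c$, and let $g_*$ be the restriction of the current $g$ to the sets where $g\le(s-1)\kappa$. Whenever (III) is applied with index $s$, the families $\mathcal Q_1(g),\dots,\mathcal Q_{s-1}(g)$ lie in the domain of $g_*$. Hence at these times $g_*$ determines $\mathcal Q_s(g)$.

Now $g_*$ changes only when a set receives a new value $a\le(s-1)\kappa$. Before the present step, this has happened at most $|\mathcal X_a|\le 2^a$ times for each $a$. Thus $g_*$ has had at most $2^{(s-1)\kappa+1}$ different states. Since $2^\kappa\ge8K$, the number of sets in question is at most

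$$\sum_{s\ge1,\ s\kappa\le c}K2^{(s-1)\kappa+1}\le\frac14\sum_{s\ge 1,\ s\kappa\le c}2^{s\kappa}\le2^c/2.\tag{3.8}$$

Adding (3.6)–(3.8) proves the claim. The values of $g$ are non-negative integers, so the process stops. At that time no operation is applicable, and $g$ has all the required properties. ∎

**Theorem 3.1.** *Let $k\ge16$ and $1\le r\le\log k$ be integers, and suppose that at least $rk$ coordinates of $x$ lie in $[1/k,2/k]$. For every $(t,K)$-strategy there are $f_1,f_2\in\mathcal F_n$ which give the same answers to the strategy, with $f_1^+(x)>0$ and*

$$\frac{f_2^+(x)}{f_1^+(x)}\le\frac{2t(\log K+4)}{r\log k}+70\sqrt{\frac{r\log\log k}{\log k}}.\tag{3.9}$$

*In particular, the ratio of every $K$-rule at $x$ is at most the right hand side of (3.9) with $t=1$.*

*Proof.* Let $E$ consist of $rk$ such coordinates, and let $B=\lfloor r\log k\rfloor\ge4$. Take $g$ from lemma 3.2 and put

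$$f_1=f_g,\qquad f_2=f_{\min(g,t\kappa)}.$$

Both belong to $\mathcal F_n$, by lemma 3.1. They agree on all sets queried on $f_1$, so they give the same answers.

Divide $E$ into $r$ blocks of $k$ elements, and form $S$ by choosing one element uniformly and independently from each block. Then $\mathrm P(i\in S)\le x_i$, and $S$ is uniformly distributed on $k^r\ge2^B$ sets. If $r>M$, then $f_1(S)=B$. Otherwise $f_1(S)\ge g(S)$, and (3.5) yields

$$\mathrm E\{B-g(S)\}=\sum_{c<B}\mathrm P(g(S)\le c)\le\sum_{c<B}2^{c-B}\le1.$$

In both cases, by lemma 2.1,

$$f_1^+(x)\ge B-1\ge\tfrac12r\log k.\tag{3.10}$$

On the other hand, since $q(s)\le\lambda Ms$ and $B\le\lambda M^2$, we have $f_2(T)\le t\kappa+\lambda M|T\cap E|$ for all $T$. Therefore

$$f_2^+(x)\le t(\log K+4)+2r\lambda M.\tag{3.11}$$

Since $B\ge4$, we have $\lambda\le10.5\log B$. Hence $\lambda\le21\log\log k$ and $\lambda\le5.25B$, and so $\lambda M\le\sqrt{2\lambda B}+\lambda\le3.71\sqrt{\lambda B}$. Dividing (3.11) by (3.10), we obtain (3.9).

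Finally, let $S$ be a $K$-rule at $x$, and consider the strategy which queries all its values in one round. Then $\mathrm Ef_1(S)=\mathrm Ef_2(S)\le f_2^+(x)$. ∎

**Corollary 3.1.** *For $0<\alpha<1$ there is $c>0$ such that the following holds for all large $n$ and all $x=\frac mn\mathbf 1$ with $1\le m\le n^{2/3}$. Suppose that $f_2^+(x)\ge\alpha f_1^+(x)$ whenever $f_1,f_2\in\mathcal F_n$ give the same answers to a certain $(t,K)$-strategy. Then*

$$t(\log K+4)\ge c\min\Big\{m,\frac{\log n}{\log\log n}\Big\}\log n.\tag{3.12}$$

*Proof.* Let $k=\lceil n/m\rceil\ge n^{1/3}$, so that $m/n\in[1/k,2/k]$. Let

$$r=\max\Big\{1,\Big\lfloor\min\Big(\frac m2,\ \Big(\frac\alpha{140}\Big)^2\frac{\log k}{\log\log k}\Big)\Big\rfloor\Big\}.$$

Then $rk\le n$, and for large $n$ the last term of (3.9) is at most $\alpha/2$. Hence $t(\log K+4)\ge\frac\alpha4r\log k$. ∎

## 4. GAUSSIAN EXTENSION RULES

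Let $H(u)$ be the probability that a standard normal variable exceeds $u$. The classical estimate $-H'(u)/H(u)\le\max(u,0)+1$ gives, for $\tau\ge1$,

$$H(u)\le e^{3\tau(u'-u)}H(u')\qquad(u\le u'\le2\tau).\tag{4.1}$$

We shall need a comparison inequality of Slepian's type, allowing exceptional pairs.

**Lemma 4.1.** *For $\nu=0,1$, let $U^\nu$ be a centred Gaussian vector with unit variances and correlations $\rho^\nu_{ij}$. Let $S^\nu=\{i\mid U_i^\nu\ge\theta_i\}$, where $\theta_i\in R$. Then for $f\in\mathcal F_n$,*

$$\mathrm Ef(S^1)\ge\mathrm Ef(S^0)-\sum_if(i)\sum_{j:\ \rho^1_{ij}>\rho^0_{ij}}\mathrm P(i,j\in S^1).\tag{4.2}$$

*Proof.* Call a pair $\{i,j\}$ exceptional if $\rho^1_{ij}>\rho^0_{ij}$. Define $h(S)$ by adding to $f(S)$ the number $\min\{f(i),f(j)\}$ for each exceptional pair contained in $S$.

The second differences of $f$ in the variables $i,j$ lie in $[-\min\{f(i),f(j)\},0]$. So those of $h$ are non-negative for the exceptional pairs and non-positive for the others.

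Let $\psi:R\to[0,1]$ be smooth, non-decreasing, and constant on each side of a bounded interval. Let $G(u)$ be the multilinear extension of $h$, evaluated at $(\psi(u_i-\theta_i))_i$. Then $(\rho^1_{ij}-\rho^0_{ij})\,\partial_i\partial_jG\ge0$ for $i\ne j$. Taking $U^0,U^1$ independent, the Gaussian interpolation formula (see [8]) gives

$$\mathrm EG(U^1)-\mathrm EG(U^0)=\sum_{i<j}(\rho^1_{ij}-\rho^0_{ij})\int_0^1\mathrm E\,\partial_i\partial_jG(\sqrt s\,U^1+\sqrt{1-s}\,U^0)\,ds\ge0.$$

Letting $\psi$ tend to the indicator of $[0,\infty)$, we obtain $\mathrm Eh(S^1)\ge\mathrm Eh(S^0)\ge\mathrm Ef(S^0)$, which implies (4.2). ∎

**Proposition 4.1.** *Let $\tau\ge1$ and $J\subseteq\{1,\dots,n\}$. Let $y$ vanish outside $J$, with $e^{-\tau^2/2}\le y_i<1$ on $J$. Let $a_i$ $(i\in J)$ be unit vectors in $R^d$, and put $\rho_{ij}=\langle a_i,a_j\rangle$. Let $0<\varepsilon\le\frac12$, $0<\zeta\le\sqrt d$ and $w\ge0$, and suppose that $v=2w\sqrt\varepsilon+\varepsilon\tau\le\tau$. Put*

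$$D_i=y_i\sum_{j\ne i,\ \rho_{ij}>\varepsilon}y_je^{\tau^2\rho_{ij}}.\tag{4.3}$$

*Then there is a random set $S\subseteq J$, taking at most $(7\sqrt d/\zeta)^d+1$ values, such that*

$$\mathrm P(i\in S)\le e^{6\tau\zeta}y_i+e^{-2d}\qquad(i\in J),\tag{4.4}$$

$$\mathrm Ef(S)\ge H(-w)e^{-3\tau v}F(y)-\sum_{i\in J}f(i)D_i\qquad(f\in\mathcal F_n).\tag{4.5}$$

*Proof.* Define $\theta_i$ by $H(\theta_i)=y_i$. Since $H(\tau)\le e^{-\tau^2/2}$, we have $\theta_i\le\tau$. Apply lemma 4.1 to

$$U_i^1=\langle a_i,Y\rangle,\qquad U_i^0=\sqrt\varepsilon\,W+\sqrt{1-\varepsilon}\,Z_i\qquad(i\in J),$$

where $Y$ is a standard Gaussian vector in $R^d$ and $W,Z_i$ are independent standard normal variables.

By Nelson's hypercontractive inequality [10], two events depending, respectively, on two standard normal variables with correlation $\rho\ge0$, and having probabilities $p,p'$, occur together with probability at most $(pp')^{1/(1+\rho)}$. Thus, for $\rho_{ij}>\varepsilon$,

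$$\mathrm P(i,j\in S^1)\le(y_iy_j)^{1-\rho_{ij}}\le y_iy_je^{\tau^2\rho_{ij}}.$$

Given a value $W\ge-w$, the events $i\in S^0$ are independent. Using $(1-\varepsilon)^{-1/2}\le1+\varepsilon$ and (4.1), their probabilities are at least

$$H\Big(\frac{\theta_i+w\sqrt\varepsilon}{\sqrt{1-\varepsilon}}\Big)\ge H(\theta_i+v)\ge e^{-3\tau v}y_i.$$

Hence, by (1.4) and (4.2), the set $S^1$ satisfies (4.5).

It remains to reduce the number of values. The ball of radius $3\sqrt d$ has a $\zeta$-net with at most $(7\sqrt d/\zeta)^d$ points. If $Y$ lies in this ball, let $Y'$ be a nearest point of the net, and put

$$S=\{i\in J\mid\langle a_i,Y'\rangle\ge\theta_i-\zeta\}.$$

Otherwise put $S=J$; by Gaussian concentration, this case has probability at most $e^{-2d}$. Since $S\supseteq S^1$, the set $S$ satisfies (4.5). Also $\mathrm P(i\in S)\le H(\theta_i-2\zeta)+e^{-2d}$, which gives (4.4), by (4.1). ∎

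We shall choose the $a_i$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Then

$$\mathrm Ee^{s\rho_{ij}}\le e^{s^2/(2d)}\qquad(i\ne j,\ s\in R).\tag{4.6}$$

**Theorem 4.1.** *For $0<\delta<1$ there is $C$ such that, for all large $n$ and all $x\in[0,1]^n$, there is a $K$-rule $S$ at $x$ with*

$$\mathrm Ef(S)\ge(1-\delta)F(x)\qquad(f\in\mathcal F_n),\tag{4.7}$$

$$\log K\le C\log^2n\cdot\log(m+2)\cdot\log\log n,\qquad\text{where }m=\sum_ix_i.\tag{4.8}$$

*Proof.* Let $\eta=\delta/6$ and $m'=m+2$. Define $w>0$ by $H(-w)=1-\eta$, and choose $0<\sigma\le\frac12$, depending only on $\eta$, with $6w\sqrt\sigma+3\sigma\le\eta$. Put

$$\tau^2=2\ln\frac{2n}\eta,\qquad\varepsilon=\frac\sigma{\tau^2},\qquad\zeta=\frac\eta{12\tau},\qquad d=\Big\lceil\frac2{\varepsilon^2}\ln\frac{e\,m'^3}{\eta^2}\Big\rceil.$$

Then $3\tau v\le\eta$ and $\varepsilon d\ge\tau^2$. Let $I=\{i\mid x_i\ge\eta/n\}$, and let $y_i=(1-\eta)x_i$ for $i\in I$, so that $e^{-\tau^2/2}\le y_i<1$.

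Choose the $a_i$ $(i\in I)$ at random, and define $D_i$ by (4.3), summing over $I$. For $\rho>\varepsilon$ we have $e^{\tau^2\rho}\le e^\sigma e^{\varepsilon d(\rho-\varepsilon)}$. Thus, by (4.6),

$$\mathrm ED_i\le y_i\,m\,e^{\sigma-\varepsilon^2d/2}\le\eta^2y_i/m'^2.$$

By Markov's inequality, $D_i>\eta y_i/m'$ has probability at most $\eta/m'$. So we can fix the $a_i$ in such a way that the sum of $x_i$ over the indices with this property is at most $\eta$. Let $J$ consist of the other indices of $I$. Then

$$\sum_{i\notin J}x_i\le2\eta,\qquad D_i\le\eta x_i/m'\quad(i\in J).\tag{4.9}$$

Apply proposition 4.1 to $J$ and $y_J$, which can only decrease the $D_i$, and let $S'$ be the resulting set. Since $e^{-2d}\le e^{-2\tau^2}\le\eta y_i/4$, we obtain from (4.4)

$$\mathrm P(i\in S')\le(e^{\eta/2}+\eta/4)y_i\le(1+\eta)y_i\le x_i.$$

To estimate the last term of (4.5), note that $f(T)\ge\frac1{|T|}\sum_{i\in T}f(i)$ for $T\ne\emptyset$. Given that $i\in R_x$, the expectation of $|R_x|$ is at most $m+1$. So Jensen's inequality yields

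$$\sum_ix_if(i)\le(m+1)F(x).$$

Consequently, by (4.5), (4.9) and (1.4),

$$\mathrm Ef(S')\ge(1-3\eta)F(x_J)-\eta F(x).$$

Now let $S=\{i\}$ with probability $x_i$, for each $i\notin J$. With the remaining probability, which is at least $1-2\eta$, let $S$ be distributed as $S'$. Then $\mathrm P(i\in S)\le x_i$ for all $i$ and, by (1.4),

$$\mathrm Ef(S)\ge\sum_{i\notin J}x_if(i)+(1-5\eta)F(x_J)-\eta F(x)\ge(1-6\eta)F(x).$$

Lemma 2.1 turns $S$ into a rule with at most $(7\sqrt d/\zeta)^d+2n+1$ values. Since $d=O(\log^2n\cdot\log m')$ and $\log(7\sqrt d/\zeta)=O(\log\log n)$, we obtain (4.8). ∎

Another choice of the parameters shows that polynomial support suffices for any inverse polynomial ratio.

**Theorem 4.2.** *For every $\gamma>0$ there is $C$ such that, for all large $n$ and all $x\in[0,1]^n$, there is an $n^C$-rule at $x$ of ratio at least $n^{-\gamma}$.*

*Proof.* Fix $0<\varepsilon\le1/48$ with $36\varepsilon<\gamma$. Put

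$$\tau^2=4\ln n,\qquad\zeta=\varepsilon\tau,\qquad w=0,\qquad d=\lceil\tau^2/\varepsilon^2\rceil,\qquad J=\{i\mid x_i\ge1/(2n)\},$$

and let $y=\frac12n^{-24\varepsilon}x_J$. For $n\ge16$ we have $y_i\ge n^{-2}=e^{-\tau^2/2}$ on $J$. By (4.6), $\mathrm P(\rho_{ij}>\varepsilon)\le e^{-\varepsilon^2d/2}\le n^{-2}$, so the $a_i$ can be chosen with all $D_i=0$.

Proposition 4.1 gives a set $S'$ with at most $(14/\varepsilon^2)^d+1$ values, a number polynomial in $n$. It satisfies

$$\mathrm P(i\in S')\le x_i/2+e^{-2d}\le x_i\quad(i\in J),\qquad \mathrm Ef(S')\ge\tfrac14n^{-36\varepsilon}F(x_J).$$

Mix in the singletons outside $J$, whose total probability is at most $\frac12$, and apply lemma 2.1, as in the preceding proof. The resulting rule satisfies $\mathrm Ef(S)\ge\frac18n^{-36\varepsilon}F(x)$, and (1.2) completes the proof. ∎

## 5. THE NUMBER OF VALUES. APPLICATIONS TO COMBINATORIAL OPTIMIZATION

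**Theorem 5.1.** *Let $0<\alpha<1-1/e$. There are $c,C>0$ such that, for all large $n$, the inequalities (1.3) hold. Moreover, for $x=\frac mn\mathbf 1$ with $1\le m\le n^{2/3}$,*

$$c\min\Big\{m,\frac{\log n}{\log\log n}\Big\}\le\frac{\log K_\alpha(x)}{\log n}\le C\min\{m,\ \log n\cdot\log(m+2)\cdot\log\log n\}.\tag{5.1}$$

*Proof.* The upper bounds follow from proposition 2.1, theorem 4.1 and (1.2).

For the lower bounds, let $S$ be a $K$-rule of ratio at least $\alpha$. If $f_1,f_2\in\mathcal F_n$ agree on its values, then $f_2^+(x)\ge\mathrm Ef_2(S)=\mathrm Ef_1(S)\ge\alpha f_1^+(x)$. So corollary 3.1 applies, with $t=1$. For (1.3), take $m=\sqrt n$. ∎

**Remark 5.1.** a) Formula (5.1) exhibits two regimes. For $m\le\log n/\log\log n$ we have $K_\alpha(x)=n^{\Theta(m)}$, so independent draws are optimal up to a constant factor in the exponent. For $\log n\le m\le(\log n)^{O(1)}$ we have $\log K_\alpha(x)=(\log n)^{2+o(1)}$, so the growth with $m$ essentially stops.

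b) For fixed $C$, every $n^C$-rule at $n^{-1/2}\mathbf 1$ has ratio $O((\log\log n/\log n)^{1/3})$. This follows from theorem 3.1 with $k=\lceil\sqrt n\,\rceil$ and $r=\lceil(\log k/\log\log k)^{1/3}\rceil$. We do not know where the best ratio lies between this bound and that of theorem 4.2.

The lower bound does not depend on the linearity of the extension in $f$, and it persists for algorithms with few rounds. Let us also consider the problem of allocating $n$ items among $k$ players with the same valuation $f\in\mathcal F_n$, that is,

$$(P_k)\qquad\max\Big\{\sum_{j=1}^kf(S_j)\ \Big|\ S_1,\dots,S_k\text{ a partition of }\{1,\dots,n\}\Big\}.\tag{5.2}$$

**Theorem 5.2.** *For $0<\alpha<1$ there is $c>0$ with the following property. Let $n$ be large, $k=\lfloor\sqrt n\rfloor$, $x=\frac1k\mathbf 1$ and $K\ge n$. Suppose that from the answers to a $(t,K)$-strategy one can determine, for every $f\in\mathcal F_n$, the object in* a), *or, for every $f\in\mathcal F_n$, the object in* b):

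a) *a number between $\alpha F(x)$ and $F(x)$;*

b) *a partition whose value is at least $\alpha$ times the maximum in $(P_k)$.*

*Then $t\log K\ge c\log^2n/\log\log n$.*

*Proof.* Let $f_1,f_2$ give the same answers, and let $F_1,F_2$ be their multilinear extensions. In case a), we have $f_2^+(x)\ge F_2(x)\ge\alpha F_1(x)$.

In case b), first add one round to the strategy, querying the parts $S_j$ of the partition obtained, and let $f_1,f_2$ give the same answers to this longer strategy. A uniformly chosen part is a rule at $x$. A uniformly random assignment of the items shows that the maximum in $(P_k)$ for $f_1$ is at least $kF_1(x)$. Hence

$$f_2^+(x)\ge\frac1k\sum_jf_2(S_j)=\frac1k\sum_jf_1(S_j)\ge\alpha F_1(x).$$

In both cases (1.2) gives $f_2^+(x)\ge\alpha(1-1/e)f_1^+(x)$, and corollary 3.1 applies, with $m=n/k$ and at most $t+1$ rounds. ∎

**Remark 5.2.** Both tasks are immediate with random bits. Since $0\le f\le f(\mathbf 1)\le kF(x)$, the average of $O(k)$ independent samples estimates $F(x)$ within any fixed relative error, with probability $0.99$. For $(P_k)$, a uniformly random assignment attains in expectation the fraction $1-1/e$ of the maximum, with no queries at all. By theorem 5.2, a deterministic algorithm with polynomially many queries needs at least $c\log n/\log\log n$ rounds for either task. By theorem 4.1, quasi-polynomially many queries bring the first task, for $\alpha<1-1/e$, back to a single round.

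## REFERENCES

[1] M. Adamczyk, R. Ueltzen and J. Vondrák, Optimal universal sets for submodular functions. arXiv:2611.23637, 2026.

[2] S. Agrawal, Y. Ding, A. Saberi and Y. Ye, Price of correlations in stochastic optimization. Oper. Res. 60 (2012), 150–162.

[3] M.-F. Balcan and N. J. A. Harvey, Submodular functions: learnability, structure, and optimization. SIAM J. Comput. 47 (2018), 703–754.

[4] M. Li and P. Vitányi, An introduction to Kolmogorov complexity and its applications. Springer-Verlag, New York, 3rd ed., 2008 (general background for the counting arguments of §3).

[5] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák, Maximizing a submodular set function subject to a matroid constraint. In: IPCO 2007, Lecture Notes in Computer Science 4513, Springer-Verlag, 182–196.

[6] F. Chierichetti, A. Dasgupta and R. Kumar, On additive approximate submodularity. Theoret. Comput. Sci. 922 (2022), 346–360.

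[7] D. Hammer, A. Romashchenko, A. Shen and N. Vereshchagin, Inequalities for Shannon entropy and Kolmogorov complexity. J. Comput. System Sci. 60 (2000), 442–464.

[8] J.-P. Kahane, Une inégalité du type de Slepian et Gordon sur les processus gaussiens. Israel J. Math. 55 (1986), 109–110.

[9] L. Lovász, Submodular functions and convexity. In: Mathematical programming. The state of the art, Bonn 1982. Springer-Verlag, 1983, 235–257.

[10] E. Nelson, The free Markoff field. J. Funct. Anal. 12 (1973), 211–227.

[11] I. Singer, Extensions of functions of 0-1 variables and applications to combinatorial optimization. INCREST Preprint Series in Mathematics No. 28, Bucharest, 1984.

[12] The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.
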